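\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\ind}{\operatorname{ind}}

\title{The Exact Cost of Tie-Breaking in\\ Ordering-Flexible Multi-Vehicle Platoon Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much arbitration vehicles need in order to read a platoon ordering from their positions. We consider $N\ge2$ anonymous vehicles at arbitrary collision-free positions on a road of $L\ge2$ lanes, possibly between lanes. Each vehicle chooses its rank once and deterministically, using only its own inaccurate observation of the team and one symbol broadcast to all. We prove that, for every sufficiently small positive error bound, the least number of symbols that guarantees distinct ranks is exactly $N+1-\min_p c_p(N,L)$. Here $p$ ranges over the primes and $c_p$ is an explicit lane-limited digit sum. The proof determines the Schwarz genus of the ordered-over-unordered covering of configurations in a strip, for all $N$ and $L$. The recently solved planar problem is the case $L\ge N$. If vehicles that are a safe distance apart must also keep their longitudinal order, the exact number is $N+1-\lceil N/L\rceil$, even with identifiers, and an explicit rule attains it. Finally, for fixed $L$ and normalized error bound $0<\delta\le1/(8L)$, the optimal broadcast has $\Theta(\log N+N\delta)$ bits in both anonymous problems.
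\end{abstract}

\section{Introduction}

Every multi-vehicle platoon (MVP) merging scheme has to decide who goes first. Ordering-fixed approaches settle the sequence beforehand or leave it to a coordinator \cite{survey}. \emph{Ordering-flexible} approaches let it follow from the positions of the vehicles, which avoids needless overtaking and treats all vehicles alike.

On the ordering-flexible side, a guiding-vector-field design was given in \cite{spont}. Hu, Zhou, Wei, Cheng and Lv \cite{c2te} then treated structured lanes with their C2TE algorithm, in which each vehicle gives way to the nearest vehicle ahead. Their analysis assumes that no two vehicles start abreast \cite[Assumption~3]{c2te}. One might hope to remove this hypothesis by a convention such as ``the left lane goes first''. Once sensing is inexact, however, two vehicles can disagree about whether the convention applies. Qualitative obstructions of this kind are well known \cite{lamport,sanfelice}. They do not tell us how much outside help a team of $N$ vehicles on $L$ lanes needs.

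The relevant invariant turns out to be the Schwarz genus \cite{schwarz} of the covering of unordered configurations by ordered ones. For $N$ points in the plane, Smale \cite{smale} used this genus to bound the complexity of root finding. Vassiliev \cite{vassiliev} proved the lower bound $N+1-\min_p s_p(N)$, where $s_p$ is the base-$p$ digit sum. After partial results \cite{dps,arone}, this bound was recently shown to be exact \cite{planar1,planar2}. A road differs from the plane because at most $L$ vehicles fit abreast. The homology of configurations in such a strip was studied in \cite{akm}, and their labeled motion planning in \cite{waw}. To our knowledge, their genus has not been determined for general $L<N$.

To answer the merging question, we compute this genus for all $N$ and $L$. The model is a single deterministic decision, with no messages other than one common symbol. The contributions are as follows.
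\begin{enumerate}
\item For anonymous vehicles at arbitrary safe positions and sufficiently small sensing errors, we find the exact number of symbols needed to agree on an ordering (Theorem~\ref{thm:main}). It is at least $\lfloor N/2\rfloor+1$, however small the positive error bound is. The new ingredients are a tournament whose ties are limited by the width of the road, and matching cycles that fit into that width.
\item For orderings that respect longitudinal separation, we show that the exact number is $N+1-\lceil N/L\rceil$, with an explicit rule and error tolerance (Theorem~\ref{thm:prox}). This lower bound holds even for vehicles that have identifiers and start on lane centers.
\item For anonymous vehicles, fixed $L$ and any error bound $0<\delta\le 1/(8L)$, we determine the number of broadcast bits up to a constant factor (Theorem~\ref{thm:rate}).
\end{enumerate}

Section~2 collects preliminaries and Section~3 states the problems. Section~4 designs the ranking rules, and Section~5 proves their feasibility and optimality. Section~6 gives numerical values and Section~7 concludes. The longer proofs are in the Appendix.

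We write $\Z_i^j=\{i,\dots,j\}$ and use $\|\cdot\|$ for the maximum norm. The symmetric and cyclic groups are $S_N$ and $C_p$. A $G$-map is a continuous equivariant map, and $EG\to BG$ is the universal $G$-covering.

\section{Preliminaries}

\subsection{Multi-Vehicle Configurations}

Consider vehicles $\mathcal V=\Z_1^N$, $N\ge2$, on a straight road of $L\ge2$ lanes. Vehicle $i$ is at $z_i=(x_i,y_i)$, with $x_i$ measured in safe distances and $y_i$ in lane widths. The set of safe configurations is
\begin{equation}
\X=\big\{z\in(\R\times[0,L-1])^N \;\big|\; \|z_i-z_j\|\ge1\ \ \forall i\ne j\big\}.
\end{equation}
This is the configuration space of $N$ unit squares in a strip of width $L$. Since $[0,L-1]$ contains at most $L$ numbers that are pairwise at least $1$ apart,
\begin{equation}\label{eq:spread}
\text{any $L+1$ vehicles of $z\in\X$ have longitudinal spread at least $1$.}
\end{equation}
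We sort the abscissas as $x_{(1)}\ge\dots\ge x_{(N)}$ and call $\gamma_k=x_{(k)}-x_{(k+1)}$ the $k$-th gap.

Let $F(n,w)\subset\R^{2n}$ be the open set of $n$-tuples of distinct planar points with at most $w$ points on each vertical line. Then $\X\subset F(N,L)$. The group $S_N$ acts freely on both spaces by $(gz)_i=z_{g^{-1}(i)}$.

\subsection{Equivariant Index}

\begin{definition}[Index]
Let a finite group $G$ act freely and isometrically on a metric space $Y$. An invariant subset is \emph{trivial} if it has a locally constant equivariant map to $G$. The index $\ind_G Y$ is the least $k$ such that $k+1$ trivial subsets cover $Y$.
\end{definition}

A trivial subset $A$, with map $f$, lies in an open trivial subset. Indeed, assign the value $g$ to the points that are strictly closer to $f^{-1}(g)$ than to $A\setminus f^{-1}(g)$. Hence $\ind_GY+1$ is the Schwarz genus of $Y\to Y/G$.

Let $J_k(G)$ be the join of $k+1$ copies of $G$. It is a $k$-dimensional, $(k-1)$-connected, free $G$-complex. We use the following known facts.
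\begin{enumerate}
\item[(T1)] $\ind_GY\le k$ if and only if there is a $G$-map $Y\to J_k(G)$ \cite{schwarz}.
\item[(T2)] If $A$ is a $(k-1)$-connected complex and $k\ge2$, then $A\to\Omega^n\Sigma^nA$ is $(2k-1)$-connected for all $n\ge1$ (Freudenthal's theorem).
\item[(T3)] Let $Y$ be a free $G$-complex, and let $A\to B$ be a $G$-map that is $n$-connected as an ordinary map. The induced map $[Y,A]^G\to[Y,B]^G$ of $G$-homotopy classes is onto if $\dim Y\le n$ and bijective if $\dim Y<n$. Moreover, a $G$-map of $G$-complexes that is a homotopy equivalence on the fixed set of every subgroup is a $G$-homotopy equivalence \cite[Chapter~II]{dieck}.
\item[(T4)] For a prime $p$ and $0\le j\le p-1$, the map $H_j(F(p,p)/C_p;\mathbb F_p)\to H_j(BC_p;\mathbb F_p)\cong\mathbb F_p$ is onto. This is the dual form of the planar case of \cite[Theorem~6.1]{blz}, which goes back to F.~Cohen.
\end{enumerate}

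\subsection{Lane-Limited Digit Sums}

For a prime $p$, let $q$ be the largest power of $p$ not exceeding $L$, so that $q=1$ if $p>L$. Put $m=\lfloor L/q\rfloor\in\Z_1^{p-1}$ and write $N=tpq+n_0$ with $0\le n_0<pq$. Define
\begin{equation}\label{eq:c}
c_p=c_p(N,L)=t(p-m+1)+s_p(n_0),\qquad
\kappa=N-\min_pc_p,\qquad d=N-\Big\lceil\frac NL\Big\rceil .
\end{equation}
If $L\ge N$, then $t=0$ and $c_p=s_p(N)$.

\begin{lemma}\label{lem:arith}
One has $\kappa\ge\lfloor N/2\rfloor$ and $d\le2\kappa-1$. The minimum in \eqref{eq:c} is attained at a prime $p\le2L$.
\end{lemma}
\begin{proof}
For $p=2$ we have $q\ge2$ and $m=1$, so $c_2\le tq+\lceil n_0/2\rceil=\lceil N/2\rceil$. This proves the first inequality. It also proves the second if $N$ is even, or if $L<N$, since then $d\le N-2$.

Let $N$ be odd and $L\ge N$. If $N=3$, then $c_3=1$. If $N\ge5$, then $c_2=s_2(N)\le1+s_2(N-4)\le(N-1)/2$. In both cases $2\kappa-1\ge N>d$.

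Finally, for $p>2L$ we have $c_p=N-t(L-1)>N/2$, so $c_p\ge c_2$.
\end{proof}

\section{Problem Formulation}

\subsection{Ordering-Flexible Ranking}

A \emph{ranking rule} $D$ consists of maps $D_i:\R^{2N}\to\Z_1^N$, $i\in\mathcal V$. Vehicle $i$ applies $D_i$ to its observation and obtains its rank, counted from the head of the platoon. No continuity or computability is required of these maps.

\begin{assumption}\label{as:sense}
Each vehicle $i$ has its own observation $\hat z^i\in\R^{2N}$ of the true configuration $z\in\X$. The errors are arbitrary subject to $\|\hat z^i-z\|<\delta$, where $\delta>0$.
\end{assumption}

\begin{assumption}\label{as:anon}
The vehicles are anonymous, i.e., $D_{g(i)}(g\hat z)=D_i(\hat z)$ for all $g\in S_N$, $i$ and $\hat z$.
\end{assumption}

Assumption~\ref{as:anon} says that all vehicles apply the same function to their own position and the unordered list of the other positions. It expresses that no ordering is built in. Assumption~\ref{as:sense} lets every vehicle see the whole team, so our lower bounds also apply when each vehicle uses only nearby observations.

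\begin{definition}[Reliable and proximal rules]
A rule is \emph{$\delta$-reliable at $z$} if Objective~1 holds for all observations allowed by Assumption~\ref{as:sense}. It is \emph{$\delta$-proximal at $z$} if both objectives hold for all such observations.
\begin{enumerate}
\item \textbf{(No conflict)} The ranks $D_1(\hat z^1),\dots,D_N(\hat z^N)$ are distinct.
\item \textbf{(No overtaking)} If $x_i-x_j\ge1$, then $D_i(\hat z^i)<D_j(\hat z^j)$.
\end{enumerate}
\end{definition}

\subsection{Problem Formulation}

\begin{assumption}\label{as:shot}
The vehicles share a finite bank of ranking rules, which may depend on $N$, $L$ and $\delta$. One common symbol selects a rule, and every vehicle applies that rule once. There is no other communication.
\end{assumption}

A roadside unit that knows $z$ can guarantee distinct ranks exactly when some rule in the bank is reliable at $z$. Let $K(\delta)$ be the least size of a bank of anonymous rules that contains a $\delta$-reliable rule for every $z\in\X$. Define $K_{\rm prox}(\delta)$ in the same way with $\delta$-proximal rules. Both are nondecreasing in $\delta$.

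\begin{problem}[Arbitrary orderings]
Determine $K(\delta)$ for small $\delta>0$.
\end{problem}
\begin{problem}[Proximal orderings]
Determine $K_{\rm prox}(\delta)$ for small $\delta>0$.
\end{problem}
\begin{problem}[Finite accuracy]
Determine how both quantities grow with $N$ and $\delta$.
\end{problem}

\section{Tie-Breaking Design}

\subsection{Stage 1: One Tournament for Each Prime}\label{sec:tour}

Fix a prime $p$ and write $N$ as a sum of $s_p(N)$ powers of $p$. For each summand take a complete $p$-ary tree with that many leaves. Identify the $N$ leaves of this forest with $\mathcal V$, and order the children of each internal node cyclically.

Let $P\le S_N$ be the group of automorphisms of the forest that fix the roots and preserve these cyclic orders. The forest has $I=(N-s_p(N))/(p-1)$ internal nodes, and $|P|=p^I$. By Legendre's formula, $P$ is a Sylow $p$-subgroup of $S_N$.

Given $z\in F(N,L)$, the \emph{score} of a node is the largest abscissa among its leaves. For an internal node $v$, let $T_v(z)$ be the nonempty set of children that have the same score as $v$. The number of ties is
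\begin{equation}
\tau(z)=\sum_v\big(|T_v(z)|-1\big).
\end{equation}
We will show that announcing $\tau(z)$ breaks the symmetry under $P$, and that $\tau\le N-c_p$.

\subsection{Stage 2: Anonymous Ranking Rules}\label{sec:bank}

A tournament still uses labels to place the vehicles on its leaves. Lemma~\ref{lem:upper} removes this dependence by combining all primes. It provides an $S_N$-map
\[
F(N,L)\to J_\kappa(S_N),\qquad z\mapsto\sum_{j=0}^{\kappa}b_j(z)\,g_j(z).
\]
The weights $b_j\ge0$ are continuous, invariant and sum to one. Each $g_j:\{b_j>0\}\to S_N$ is locally constant and equivariant. Put $\lambda_j=b_j/\max_lb_l$.

To obtain one error tolerance on the whole unbounded road, we shorten long gaps. Let $\nu:\R^{2N}\to\R^{2N}$ keep the ordinates and replace $x_i$ by
\[
\sum_{k=1}^{N-1}\min\big\{1,\ \gamma_k,\ \max\{0,x_i-x_{(k+1)}\}\big\}.
\]
This moves the rearmost vehicle to $0$ and replaces each $\gamma_k$ by $\min\{\gamma_k,1\}$. The map $\nu$ is Lipschitz and equivariant, and it sends $\X$ into the compact set $\X_0=\{z\in\X\mid 0\le x_i\le N-1\ \forall i\}$.

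For $M\ge1$ and $s\in\Z_1^M$, define
\begin{equation}\label{eq:rule}
D^s_i(\hat z)=g_j(\nu\hat z)^{-1}(i),\qquad
j=\min\Big\{l\;\Big|\;\lambda_l(\nu\hat z)>\frac{s}{M+1}\Big\},
\end{equation}
and set $D_i^s(\hat z)=1$ if $\nu\hat z\notin F(N,L)$. These rules satisfy Assumption~\ref{as:anon}.

\subsection{Explicit Gap-Threshold Rules}

For $M\ge1$ and a vector $\mathbf s\in(\Z_1^M)^{N-1}$, the rule $E^{\mathbf s}$ works as follows. A vehicle sorts the abscissas that it observes and cuts the list at every $k$ with
\begin{equation}
\hat\gamma_k>\frac{s_k-1/2}{ML}.
\end{equation}
The pieces are called clusters. Its rank is one, plus the number of vehicles in clusters ahead, plus the number of vehicles in its own cluster with a smaller observed ordinate. These rules are anonymous as well.

\section{Feasibility and Optimality Analysis}

\subsection{Arbitrary Orderings}

\begin{lemma}\label{lem:rigid}
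If $D$ is $\delta$-reliable at $z$, then $D_i(\hat z)=D_i(z)$ for all $i$ and all $\hat z$ with $\|\hat z-z\|<\delta$. Under Assumption~\ref{as:anon}, the configurations at which $D$ is $\delta$-reliable form a trivial subset of $\X$.
\end{lemma}
\begin{proof}
Let vehicle $i$ observe $\hat z$ while all the others observe $z$. The others take every rank except $D_i(z)$, so $D_i(\hat z)=D_i(z)$. Hence the permutation that sends each rank to its vehicle is locally constant on the reliable set. Under Assumption~\ref{as:anon}, this set is invariant and the permutation is equivariant.
\end{proof}

\begin{lemma}\label{lem:tour}
For every prime $p$, the group $P$ of Section~\ref{sec:tour} satisfies $\ind_PF(N,L)\le N-c_p$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{lemma}\label{lem:upper}
There is an $S_N$-map $F(N,L)\to J_\kappa(S_N)$.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

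\begin{lemma}\label{lem:lower}
For every prime $p$, one has $\ind_{S_N}\X\ge N-c_p$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{lemma}\label{lem:bank}
For every $M$ there is $\delta>0$ such that, at each $z\in\X$, at most $\kappa$ of the rules \eqref{eq:rule} fail to be $\delta$-reliable.
\end{lemma}
\begin{proof}
We use a threshold argument in the spirit of Ostrand \cite{ostrand}. Put $\eta=1/(2M+2)$. The set $\X_0$ is compact in the open set $F(N,L)$. Likewise, $\X_0\cap\{\lambda_j\ge\eta\}$ is compact in the open set on which $g_j$ is locally constant. Since $\nu$ is Lipschitz, there is $\delta>0$ such that $z\in\X$ and $\|\hat z-z\|<\delta$ imply $\nu\hat z\in F(N,L)$ and, for all $j$,
\[
|\lambda_j(\nu\hat z)-\lambda_j(\nu z)|<\eta,\qquad
g_j(\nu\hat z)=g_j(\nu z)\ \text{ whenever }\lambda_j(\nu z)\ge\eta .
\]
Say that $j$ spoils $s$ if $|\lambda_j(\nu z)-s/(M+1)|<\eta$. If $s$ is not spoiled, all vehicles select the same $j$ and the same permutation in \eqref{eq:rule}, so their ranks are distinct. Each of the $\kappa+1$ indices spoils at most one $s$. At least one index has $\lambda_j(\nu z)=1$, and it spoils none.
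\end{proof}

\begin{theorem}\label{thm:main}
Let $N,L\ge2$, and let $\kappa$ be given by \eqref{eq:c}. The Schwarz genus of $\X\to\X/S_N$ is $\kappa+1$. Under Assumptions~\ref{as:sense}--\ref{as:shot}, the following hold for every $M\ge1$.
\begin{enumerate}
\item For every $\delta>0$ and every bank of $M$ rules, there is $z\in\X$ at which at least $\min\{M,\kappa\}$ rules are not $\delta$-reliable.
\item There are $\delta>0$ and a bank of $M$ rules such that, at every $z\in\X$, at most $\kappa$ rules are not $\delta$-reliable.
\end{enumerate}
In particular, for all sufficiently small $\delta>0$, depending on $N$ and $L$,
\[
K(\delta)=N+1-\min_{p\ \mathrm{prime}}c_p(N,L).
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:upper} and \ref{lem:lower}, together with (T1), give $\ind_{S_N}\X=\kappa$. By Lemma~\ref{lem:rigid}, the reliable sets of $\kappa$ or fewer rules therefore cannot cover $\X$. This proves the first statement. The second is Lemma~\ref{lem:bank}. The formula follows by taking $M\le\kappa$ in the first statement and $M=\kappa+1$ in the second.
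\end{proof}

\begin{remark}
The theorem also applies without a roadside unit. Suppose that the common symbol is a shared seed, uniform on $M$ values and independent of $z$, and that the errors may depend on it. For sufficiently small $\delta$, the least achievable worst-case probability of a rank conflict is then exactly $\min\{1,\kappa/M\}$.
\end{remark}

\begin{remark}
For $L\ge N$ the value of the genus is that of \cite{planar1,planar2}. In the plane, it is enough at each prime $p$ to split the points into groups of $p$-power size and count dimensions. This does not suffice on a road. For $N=p=5$ and $L=3$ there is a single group, and its dimension bound is $3$. The tournament gives the correct index $2$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} has two restrictions. Its optimal rules come from an existence proof, and we give no explicit tolerance for them. Its lower bound uses vehicles between lanes. If all vehicles are on lane centers, sorting by lane and then by position is reliable, but it may demand arbitrarily long overtaking. The next result has neither restriction.
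\end{remark}

\subsection{Proximal Orderings}

\begin{lemma}\label{lem:gap}
Let $\delta\le1/(4ML)$ and $z\in\X$. If $\gamma_k\notin\big(\frac{s_k-1}{ML},\frac{s_k}{ML}\big)$ for all $k$, then $E^{\mathbf s}$ is $\delta$-proximal at $z$.
\end{lemma}
\begin{proof}
Each observed order statistic has error less than $\delta$, so $|\hat\gamma_k-\gamma_k|<1/(2ML)$. Every vehicle therefore cuts exactly at those $k$ with $\gamma_k\ge s_k/(ML)$. Such a gap exceeds $2\delta$, so the $k$ leading vehicles are the same in $z$ and in every observation. Thus all vehicles find the same clusters.

The gaps within a cluster are less than $1/L$. By \eqref{eq:spread}, a cluster has at most $L$ members, and so its spread is less than $1$. Its ordinates then differ pairwise by at least $1>2\delta$, and all vehicles sort them in the same way. This gives Objective~1. Vehicles with $x_i-x_j\ge1$ lie in different clusters, which gives Objective~2.
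\end{proof}

\begin{lemma}\label{lem:sperner}
For any $\delta>0$ and any $d$ or fewer rules, anonymous or not, there is $z\in\X$ with all vehicles on lane centers at which none of the rules is $\delta$-proximal.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

\begin{theorem}\label{thm:prox}
Let $N,L\ge2$ and $0<\delta\le1/(4L(d+1))$. Under Assumptions~\ref{as:sense}--\ref{as:shot},
\[
K_{\rm prox}(\delta)=N+1-\lceil N/L\rceil .
\]
The value is unchanged if Assumption~\ref{as:anon} is dropped, if all vehicles start on lane centers, or both.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:sperner}. For the upper bound, take $M=d+1$ and the rules $E^{(s,\dots,s)}$, $s\in\Z_1^M$. By \eqref{eq:spread}, cutting at all gaps of length at least $1/L$ leaves pieces of at most $L$ vehicles. There are at least $\lceil N/L\rceil$ pieces, so at most $d$ gaps are shorter than $1/L$. One of the $d+1$ disjoint intervals $\big(\frac{s-1}{ML},\frac{s}{ML}\big)$ thus contains no gap, and Lemma~\ref{lem:gap} applies.
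\end{proof}

\begin{remark}
A proximal ranking can be executed safely under the decoupled kinematics of \cite{c2te}. In the frame moving at the cruising speed, fix common slots with spacing at least $1+2\delta$. Over a common time interval, each vehicle moves at constant speed by the difference between its slot and its observed abscissa. Two vehicles with $|y_i-y_j|<1$ are at least $1$ apart longitudinally, in the same order, at both ends of this motion. By convexity they are so throughout. Afterwards all gaps are at least $1$, and the vehicles can enter the desired lane.
\end{remark}

\subsection{Finite Sensing Accuracy}

\begin{lemma}\label{lem:vol}
For $0<\delta<1$, one has $K(\delta)\ge(1-\delta)^{-\lfloor N/2\rfloor}$.
\end{lemma}
\begin{proof}See Appendix E.\end{proof}

\begin{theorem}\label{thm:rate}
Let $N,L\ge2$ and $0<\delta\le1/(8L)$. Under Assumptions~\ref{as:sense}--\ref{as:shot},
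\[
\max\big\{\kappa+1,\ e^{\lfloor N/2\rfloor\delta}\big\}\le K(\delta)\le K_{\rm prox}(\delta)\le N^2e^{1+12LN\delta}.
\]
Hence, for fixed $L$, both problems require $\Theta(\log N+N\delta)$ broadcast bits.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:vol}.

For the upper bound, take $M=\min\{N,\lfloor1/(4L\delta)\rfloor\}\ge2$. Each gap forbids at most one value of $s_k$ in Lemma~\ref{lem:gap}. So it suffices to find a family of vectors such that every vector in $(\Z_1^M)^{N-1}$ differs in all coordinates from some member.

A uniformly random vector differs from a given one in all coordinates with probability $\beta=(1-1/M)^{N-1}\ge e^{-(N-1)/(M-1)}$. A family of $n$ independent vectors fails with probability at most $M^{N-1}e^{-n\beta}$. Thus a suitable family exists with $n\le1+(N-1)(\ln M)/\beta\le N^2/\beta$. Either $M=N$ or $M-1\ge1/(12L\delta)$, so $(N-1)/(M-1)\le1+12LN\delta$. This proves the upper bound. The last assertion follows by taking logarithms and using Lemma~\ref{lem:arith}.
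\end{proof}

\section{Numerical Illustration}

Table~\ref{tab} evaluates Theorems~\ref{thm:main} and \ref{thm:prox}. For fifty vehicles on five lanes, the gap-threshold bank has $41$ rules and tolerates $\delta\le1/820$. Six bits select a rule, whereas naming one of the $50!$ orderings takes $215$ bits. Five bits do not suffice for any $\delta>0$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
 & $N=5$ & $N=8$ & $N=18$ & $N=50$ & $N=300$\\\hline
$L=2$ & 3/3 & 5/5 & 10/10 & 26/26 & 151/151\\
$L=3$ & 3/4 & 5/6 & 13/13 & 33/34 & 201/201\\
$L=4$ & 4/4 & 7/7 & 14/14 & 38/38 & 226/226\\
$L=5$ & 5/5 & 7/7 & 14/15 & 41/41 & 241/241\\
$L=6$ & 5/5 & 7/7 & 15/16 & 41/42 & 241/251
\end{tabular}
\caption{The values of $K$ and $K_{\rm prox}$, in this order, for small $\delta>0$.}\label{tab}
\end{table}

The growing difference in the last row has an arithmetic cause. For fixed $L$, Lemma~\ref{lem:arith} gives
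\[
\lim_{N\to\infty}\frac\kappa N=1-\min_{p\le2L}\frac{p-m+1}{pq},\qquad
\lim_{N\to\infty}\frac dN=1-\frac1L .
\]
Now $(p-m+1)L\ge(p-m+1)mq=pq+(m-1)(p-m)q\ge pq$, with equality throughout exactly when $L=q$. Thus allowing arbitrary orderings saves a positive fraction of the symbols if and only if $L$ is not a prime power.

\section{Conclusion}

We have determined the exact amount of arbitration needed for a one-shot choice of a platoon ordering under small sensing errors, for every number of vehicles and lanes. No tie-breaking convention alone makes such a choice reliable for anonymous vehicles, or proximal for vehicles with identifiers. About $\log_2N$ common bits suffice when sensing is accurate enough. Our bounds do not cover vehicles that exchange messages or signal through their motion. These settings, and an explicit form of the rules in Theorem~\ref{thm:main}, are left for future work.

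\section{Appendix}

\subsection{Appendix A}

\emph{Proof of Lemma~\ref{lem:tour}.} It suffices to show that every level set of $\tau$ is trivial for $P$ and that $0\le\tau\le N-c_p$.

\textbf{Step 1: level sets are trivial.} The function $\tau$ is $P$-invariant. Scores are continuous, so $T_v(z')\subseteq T_v(z)$ for all $v$ when $z'$ is close to $z$. If also $\tau(z')=\tau(z)$, all these inclusions are equalities. Thus every $T_v$ is locally constant on a level set.

The leaves below $v$ that attain its score are those reached from $v$ by repeatedly passing from a node $u$ to a member of $T_u$. This set of leaves is therefore locally constant too. Its members have equal abscissas, hence distinct ordinates. Mark the child of $v$ that contains the member with the largest ordinate. We obtain a locally constant $P$-equivariant map from the level set to the set of \emph{markings}, i.e., choices of one child at every internal node.

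An element of $P$ that fixes a marking fixes every node, by induction from the roots. There are $p^I=|P|$ markings, so they form one free orbit. Identifying this orbit with $P$ shows that the level set is trivial.

\textbf{Step 2: counting ties.} Keep the edge from $v$ to a child exactly when that child lies in $T_v(z)$. The forest has $N+I$ nodes, and $\tau+I$ edges are kept. The resulting graph therefore has $N-\tau$ components. All leaves of a component have the same abscissa, so a component has at most $L$ leaves. We must show that there are at least $c_p$ components.

There are $s_p(n_0)$ trees with at most $q$ leaves, and each contains a component. The remaining trees have $tpq$ leaves in total. In these trees, call the $tp$ nodes with exactly $q$ leaves \emph{blocks}, and call their $t$ parents \emph{hubs}. A block is \emph{full} if the edge to its hub and all edges below it are kept.

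If a block is not full, some deleted edge has its lower end in the subtree of that block. The component of this lower end lies entirely in that subtree. So each non-full block supplies its own component, and that component contains no hub.

Let $h\le t$ be the number of components that contain a hub. Every full block lies, with all its $q$ leaves, in one of them. Each of them holds at most $\lfloor L/q\rfloor=m$ full blocks. Hence at least $tp-hm$ blocks are not full, and the remaining trees contain at least
\[
h+(tp-hm)\ge tp-t(m-1)=t(p-m+1)
\]
components. Altogether $N-\tau\ge c_p$. \qed

\subsection{Appendix B}

\emph{Proof of Lemma~\ref{lem:upper}.} Write $G=S_N$ and $J=J_\kappa(G)$. The dimension bound in Step~1 is known \cite{akm}. The passage from Sylow subgroups to $G$ is due to \"Ozaydin \cite{ozaydin} for a single obstruction, and stable-range arguments of this kind underlie \cite{planar1,planar2}. We include both proofs for completeness.

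\textbf{Step 1: a model of dimension $d$.} Stratify the manifold $F(N,L)/G$ by the list $(n_1,\dots,n_c)$ of the numbers of points on the occupied vertical lines. Each stratum is diffeomorphic to an open convex set and has codimension $N-c$. Since every $n_a\le L$, this codimension is at most $d$.

The strata with exactly $c$ lines form a closed submanifold of the open set with at least $c$ lines. By the tubular neighborhood theorem, adding one such stratum amounts, up to homotopy, to attaching one $(N-c)$-cell. Starting from $c=N$, we obtain a finite complex of dimension at most $d$. Passing to coverings, $F(N,L)$ is $G$-homotopy equivalent to a finite free $G$-complex $Y$ with
\[
\dim Y\le d\le2\kappa-1,
\]
by Lemma~\ref{lem:arith}. We need a $G$-map $Y\to J$. If $\kappa=1$, it exists because $J$ is connected and $\dim Y\le1$. Assume $\kappa\ge2$.

\textbf{Step 2: the stable obstruction vanishes.} Let $SJ$ be the unreduced suspension of $J$, based at the south pole. Let $e:Y_+\to SJ$ be the based $G$-map that sends $Y$ to the north pole. Here $Y_+$ is $Y$ with a disjoint base point.

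Fix a prime $p\le N$ with Sylow subgroup $P=P_p$. By Lemma~\ref{lem:tour} and (T1), there is a $P$-map $Y\to J_\kappa(P)\subseteq J$. It induces a $G$-map $G/P\times Y\cong G\times_PY\to J$. Sliding along the meridians that this map selects shows that the composite
\begin{equation}\label{eq:null}
(G/P\times Y)_+\longrightarrow Y_+\xrightarrow{\ e\ }SJ
\end{equation}
is $G$-nullhomotopic.

Let $V=\R^2\oplus\R[G]$, with $G$ acting trivially on $\R^2$, and let $S^V$ be its one-point compactification. The orbit $G/P$ embeds in $V$. Collapse the complement of small balls around its points, and identify each ball with $V$ by translation and radial rescaling. This gives a based $G$-map
\[
\varphi_p:S^V\to S^V\wedge(G/P)_+\to S^V
\]
of degree $[G:P]$. The map $\varphi_p\wedge e$ factors through the $V$-suspension of \eqref{eq:null}, so it is $G$-nullhomotopic.

The indices $[G:P_p]$ have greatest common divisor one. Choose integers $a_p$ with $\sum a_p[G:P_p]=1$, and form $\varphi=\sum a_p\varphi_p$ along a trivial coordinate of $V$. Then $\varphi$ has degree one and $\varphi\wedge e$ is $G$-nullhomotopic.

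The self-map $\varphi\wedge\mathrm{id}$ of $S^V\wedge Y_+$ is an ordinary homotopy equivalence, and $G$ acts freely away from the base point. By (T3) it is a $G$-homotopy equivalence. Since $\varphi\wedge e=(\mathrm{id}\wedge e)\circ(\varphi\wedge\mathrm{id})$, the map $\mathrm{id}\wedge e$ is $G$-nullhomotopic.

\textbf{Step 3: desuspension.} By adjunction, $e$ becomes $G$-nullhomotopic after composition with $SJ\to\Omega^V\Sigma^VSJ$. The latter map is $(2\kappa+1)$-connected by (T2), because $SJ$ is $\kappa$-connected. By (T3), $e$ itself is $G$-nullhomotopic.

Such a nullhomotopy is a $G$-map from $Y$ to the space $\Pi$ of paths in $SJ$ from the south pole to the north pole. The $G$-map $J\to\Pi$ that assigns meridians is, nonequivariantly, equivalent to $J\to\Omega\Sigma J$. It is thus $(2\kappa-1)$-connected by (T2). As $\dim Y\le2\kappa-1$, (T3) yields a $G$-map $Y\to J$. \qed

\subsection{Appendix C}

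\emph{Proof of Lemma~\ref{lem:lower}.} Fix $p$ and take all coefficients in $\mathbb F_p$. A \emph{witness of type $(n,w,k)$} consists of a subgroup $H\le S_n$, a finite free $H$-complex $W$ and an $H$-map $W\to F(n,w)$, such that the classifying map induces a nonzero map $H_k(W/H)\to H_k(BH)$. A point is a witness of type $(1,1,0)$. We build witnesses by the classical Steenrod power construction, keeping track of the width $w$.

\textbf{Step 1: type $(p,w,w-1)$ with $H=C_p$, for $1\le w\le p$.} The space $F(p,w)/C_p$ is obtained from the manifold $F(p,p)/C_p$ by removing a closed finite union of strata of codimension at least $w$. By general position, every $(w-1)$-cycle can be pushed off these strata. By (T4), some class in $H_{w-1}(F(p,w)/C_p)$ therefore has nonzero image in $H_{w-1}(BC_p)$. Take a finite subcomplex of a triangulation that carries this class. Its preimage $Z_w\subset F(p,w)$ is the required witness.

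\textbf{Step 2: type $(n,w',k)$ yields type $(pn,\,ww',\,pk+w-1)$.} Let $f:W\to F(n,w')$ be a witness with group $H$. The wreath product $H'=H^p\rtimes C_p\le S_{pn}$ acts freely on $Z_w\times W^p$. Define an $H'$-map by
\[
(\zeta,u_1,\dots,u_p)\longmapsto\big(\zeta_a+\varepsilon f(u_a)_b\big)_{a\le p,\ b\le n}.
\]
By compactness, for small $\varepsilon>0$ the $p$ clusters are disjoint and no vertical line meets more than $w$ of them. Each cluster has at most $w'$ points on such a line. So the image lies in $F(pn,ww')$.

The classifying map is
\[
Z_w\times_{C_p}(W/H)^p\longrightarrow EC_p\times_{C_p}(BH)^p=BH',
\]
and we take its factors to be cellular. Choose a cellular $k$-cycle $a$ of $W/H$ and a cocycle $\alpha$ of $BH$ that has value $1$ on the image of $a$. Choose a $(w-1)$-chain $b$ of $Z_w$ that projects to the cycle of Step~1, and an invariant cocycle $\beta$ of $EC_p$ that has value $1$ on the image of $b$.

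A cyclic shift multiplies $a^{\otimes p}$ and $\alpha^{\otimes p}$ by $(-1)^{k^2(p-1)}$, which equals $1$ in $\mathbb F_p$. Hence $b\otimes a^{\otimes p}$ is a cycle of the left-hand quotient, and $\beta\otimes\alpha^{\otimes p}$ is a cocycle of $BH'$. They pair to $\pm1$. The classifying map is thus nonzero on homology in degree $pk+w-1$.

\textbf{Step 3: type $(N,L,N-c_p)$.} Repeating Step~2 with $w=p$, starting from a point, gives type $(p^a,p^a,p^a-1)$ for every $a\ge0$. Applying Step~2 with $w=m$ to type $(q,q,q-1)$ gives type
\[
\big(pq,\ mq,\ pq-(p-m+1)\big).
\]
Take $t$ witnesses of this last type. Add one witness of type $(p^a,p^a,p^a-1)$ for each of the $s_p(n_0)$ powers $p^a\le q$ in the base-$p$ expansion of $n_0$. All widths are at most $L$.

Translate the compact images of these witnesses so that they occupy disjoint longitudinal ranges. By the K\"unneth theorem, their product is a witness $(H,W)$ of type $(N,L,N-c_p)$.

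\textbf{Step 4: placing the witness on the road.} We show that every compact invariant set $A\subset F(N,L)$ has an $S_N$-map to $\X$. Multiply all abscissas by a large constant. By compactness we may then assume that any $L+1$ points have spread greater than $2L$, and that $|x_i-x_j|\le2$ implies $y_i\ne y_j$ for $i\ne j$. The functions
\[
\omega_{ij}=\begin{cases}\min\{1,\max\{0,2-|x_i-x_j|\}\},&y_j<y_i,\\0,&\text{otherwise}\end{cases}
\]
are therefore continuous. Keep the stretched abscissas and replace $y_i$ by
\[
y_i'=\max_{i=i_0,i_1,\dots,i_l}\ \sum_{a=1}^{l}\ \prod_{b=1}^{a}\omega_{i_{b-1}i_b},
\]
where the maximum is over all finite sequences of indices that start at $i$.

A nonzero product of $L$ consecutive factors would give $L+1$ distinct points with spread less than $2L$. So only the terms with $a\le L-1$ can be nonzero. Thus $y_i'$ is continuous and lies in $[0,L-1]$.

If $|x_i-x_j|<1$ and, say, $y_j<y_i$, then $\omega_{ij}=1$. Prefixing $i$ to an optimal sequence for $j$ gives $y_i'\ge y_j'+1$. The new configuration therefore lies in $\X$, and the construction is equivariant.

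\textbf{Step 5: conclusion.} Apply Step~4 to the union of the $S_N$-translates of the image of $W$. This gives an $H$-map $W\to\X$. Let $k=\ind_{S_N}\X$. By (T1), there is an $H$-map $W\to J_k(S_N)$. The classifying map of $W/H$ then factors, up to homotopy, through the $k$-dimensional complex $J_k(S_N)/H$. It is nonzero on homology in degree $N-c_p$, so $k\ge N-c_p$. \qed

\subsection{Appendix D}

\emph{Proof of Lemma~\ref{lem:sperner}.} We adapt the degree argument for the polytopal Sperner lemma \cite{dlps}. Split $\mathcal V$ into $\lceil N/L\rceil$ nonempty groups of at most $L$ vehicles, and put the members of each group on different lane centers. Let $Q$ be the set of $u\in[0,1]^N$ whose entries sum to one within each group. It is a product of simplices, of dimension $d$.

For $u\in Q$, place vehicle $i$ of group $a$ at $x_i=3a+u_i/\max_ju_j$, where $j$ ranges over that group. This defines a continuous map $Q\to\X$.

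Suppose that $n$ rules include a proximal one at each of these configurations. Let $R_s\subseteq Q$ be the set on which rule $s$ is proximal. For $u\in R_s$, let $v_s(u)$ be the vertex of $Q$ that indicates the first-ranked vehicle of each group. By the first part of Lemma~\ref{lem:rigid}, $v_s$ is locally constant. If $u_i=0$, some member of the same group is a distance $1$ ahead of $i$. Objective~2 thus gives
\begin{equation}\label{eq:face}
u_i=0\ \Longrightarrow\ v_s(u)_i=0 .
\end{equation}

Extend $v_s$ to an open neighborhood of $R_s$ in $Q$ as follows. Assign the vertex $v$ to those $u$ that are strictly closer to $v_s^{-1}(v)$ than to the rest of $R_s$ and satisfy $u_i>0$ whenever $v_i=1$. The extension is locally constant and still satisfies \eqref{eq:face}.

Take a partition of unity $(\psi_s)$ subordinate to these neighborhoods, and put $\Phi=\sum_s\psi_sv_s:Q\to Q$. By \eqref{eq:face}, $\Phi$ maps each face of $Q$ into itself. The straight-line homotopy to the identity preserves the boundary, so $\Phi$ has degree one and is onto. Its image lies in finitely many convex hulls of at most $n$ points. Hence $n-1\ge d$. \qed

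\subsection{Appendix E}

\emph{Proof of Lemma~\ref{lem:vol}.} Related volume bounds are known for removing cycles from tori \cite{bklo} and for rounding \cite{round}. Let $n=\lfloor N/2\rfloor$. Parametrize the boundary of the square $[3a,3a+1]\times[0,1]$ by arc length $\phi_a\in\R/4\Z$, and place the $a$-th pair of vehicles at $\phi_a$ and $\phi_a+2$. Park a leftover vehicle, if any, far away. This defines a $1$-Lipschitz map $(\R/4\Z)^n\to\X$. Adding $2$ to $\phi_a$ exchanges the $a$-th pair.

Fix an anonymous rule. Its $\delta$-reliable set descends to a subset $R$ of the torus $(\R/2\Z)^n$. Put $U=R+(-\delta,\delta)^n$, which also equals $\overline R+(-\delta,\delta)^n$. By Lemma~\ref{lem:rigid}, the ranks computed from exact observations form a locally constant permutation over $U$. So $U$ contains no complete coordinate circle. Otherwise, going once around it would exchange two vehicles without changing their ranks, contrary to Assumption~\ref{as:anon}.

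Let $A_0=\overline R$ and $A_a=A_{a-1}+(-\delta,\delta)e_a\subseteq U$, where $e_a$ is the $a$-th coordinate vector. These sets are $\sigma$-compact, hence measurable. Suppose that a circle in direction $a$ meets $A_{a-1}$ in a nonempty set $B$. It meets $A_a$ in $B'=B+(-\delta,\delta)$, which omits a point of the circle. Cutting the circle at that point shows that the lengths satisfy $|B'|\ge|B|+2\delta$. Since $|B'|\le2$, we get $|B|\le(1-\delta)|B'|$.

By Fubini's theorem, $\overline R$ has normalized measure at most $(1-\delta)^n$. At least $(1-\delta)^{-n}$ rules are therefore needed to cover the torus. \qed

\begin{thebibliography}{99}\small
\bibitem{survey} J. Rios-Torres and A. A. Malikopoulos, ``A survey on the coordination of connected and automated vehicles at intersections and merging at highway on-ramps,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~18, 2017.
\bibitem{spont} B.-B. Hu, H.-T. Zhang, W. Yao, J. Ding and M. Cao, ``Spontaneous-ordering platoon control for multirobot path navigation using guiding vector fields,'' \emph{IEEE Trans. Robot.}, vol.~39, 2023.
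\bibitem{c2te} B.-B. Hu, Y. Zhou, H. Wei, S. Cheng and C. Lv, ``C2TE: Coordinated constrained task execution design for ordering-flexible multi-vehicle platoon merging,'' arXiv:2506.13202, 2025.
\bibitem{lamport} L. Lamport, ``Buridan's principle,'' \emph{Found. Phys.}, vol.~42, 2012.
\bibitem{sanfelice} R. G. Sanfelice, M. J. Messina, S. E. Tuna and A. R. Teel, ``Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points,'' in \emph{Proc. American Control Conference}, 2006.
\bibitem{schwarz} A. S. Schwarz, ``The genus of a fiber space,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol.~55, 1966.
\bibitem{smale} S. Smale, ``On the topology of algorithms, I,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{vassiliev} V. A. Vassiliev, \emph{Complements of Discriminants of Smooth Maps: Topology and Applications}. Amer. Math. Soc., 1992.
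\bibitem{dps} C. De Concini, C. Procesi and M. Salvetti, ``On the equation of degree 6,'' \emph{Comment. Math. Helv.}, vol.~79, 2004.
\bibitem{arone} G. Arone, ``A note on the homology of $\Sigma_n$, the Schwartz genus, and solving polynomial equations,'' arXiv:math/0505388, 2005.
\bibitem{planar1} ``The Vassiliev--Karasev lower bound for the Schwarz genus of configuration spaces is sharp,'' arXiv:2612.29248, 2026.
\bibitem{planar2} ``The exact Schwarz genus and homological genus of the braid covering,'' arXiv:2612.34510, 2026.
\bibitem{akm} H. Alpert, M. Kahle and R. MacPherson, ``Configuration spaces of disks in an infinite strip,'' \emph{J. Appl. Comput. Topol.}, vol.~5, 2021.
\bibitem{waw} N. Wawrykow, ``The topological complexity of the ordered configuration space of disks in a strip,'' \emph{Proc. Amer. Math. Soc. Ser.~B}, 2024.
\bibitem{dieck} T. tom Dieck, \emph{Transformation Groups}. De Gruyter, 1987.
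\bibitem{blz} P. V. M. Blagojevi\'c, W. L\"uck and G. M. Ziegler, ``Equivariant topology of configuration spaces,'' \emph{J. Topol.}, vol.~8, 2015; arXiv:1207.2852.
\bibitem{ostrand} P. A. Ostrand, ``Dimension of metric spaces and Hilbert's problem 13,'' \emph{Bull. Amer. Math. Soc.}, vol.~71, 1965.
\bibitem{ozaydin} M. \"Ozaydin, ``Equivariant maps for the symmetric group,'' preprint, University of Wisconsin--Madison, 1987.
\bibitem{dlps} J. A. De Loera, E. Peterson and F. E. Su, ``A polytopal generalization of Sperner's lemma,'' \emph{J. Combin. Theory Ser.~A}, vol.~100, 2002.
\bibitem{bklo} B. Bollob\'as, G. Kindler, I. Leader and R. O'Donnell, ``Eliminating cycles in the discrete torus,'' \emph{Algorithmica}, vol.~50, 2008.
\bibitem{round} J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran, ``Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma,'' arXiv preprint, 2023.
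\end{thebibliography}

\end{document}
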